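# Beyond a single endpoint: The computational price of sharp bounds for principal generalized causal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal generalized causal effects compare two independent members of a principal stratum and can accommodate outcomes with several endpoints. Without principal ignorability they are only partially identified. This article asks how many endpoints a sharp sensitivity analysis can handle. We show that the sharp bounds are root-$n$ estimable for every bounded contrast, so the only obstacle is computation. We then locate this obstacle for the probabilistic index averaged over $d$ endpoints. With two endpoints and a limit on the selection relative risk, an exact algorithm attains the root-$n$ rate in quasi-polynomial time. With three endpoints, under the satisfiability hypothesis, no quasi-polynomial-time estimator converges at any power of $n$, however weak the confounding. With four or more, the optimal polynomial-time rate is $(\log n)^{-1+o(1)}$. Finally, averaging over a covariate makes the two-endpoint problem NP-hard.

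## 1 Introduction

Principal stratification (Frangakis and Rubin, 2002) defines treatment effects within latent subpopulations, such as compliers or always-survivors. For ordinal or multivariate outcomes, a natural target is the principal generalized causal effect (PGCE) of Chen and Li (2024). It is the expected contrast between a treated member of a stratum and an independent untreated member. Point identification rests on principal ignorability (PI), which the data cannot confirm. Building on Ding and VanderWeele (2016), Chen, Harhay and Li (2026) bounded the PGCE through the selection and outcome relative risks (RRs) of an unmeasured confounder. Their formulas use the outcomes only through the observed mean contrast. Bounds that are sharp for the observed outcome distributions can be much narrower.

Three lines of work bear on these sharp bounds. (i) For a mean, they are obtained by trimming or reweighting at a quantile (Horowitz and Manski, 1995; Zhang and Rubin, 2003; Lee, 2009; Dorn and Guo, 2023). (ii) For a pairwise contrast, they lead to a bilinear program. General programs of this kind are NP-hard (Alon and Naor, 2006), can be approximated within $\varepsilon$ in time roughly exponential in $\varepsilon^{-2}$ (Frieze and Kannan, 1999), and can be estimated by sampling (Rudelson and Vershynin, 2007; Bender and Krauthgamer, 2026). (iii) Computational barriers are known for instrumental variable bounds (Boushehrian et al., 2026) and for causal effects under interference (Bhattacharya and Sen, 2025). None of these results covers a fixed rank-based contrast of a few endpoints.

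In this article, we ask how many endpoints a sharp sensitivity analysis can accommodate. For the averaged probabilistic index with a limit on the selection RR, the answer is two. The main technical result is the algorithm for two endpoints. It uses an exchange argument to show that the least favorable confounder can be reconstructed locally from a polylogarithmic number of bits. The lower bounds show that this structure is lost with a third endpoint. Table 1 summarizes the results.

**Table 1.** Worst-case error in estimating a sharp bound from $n$ observations per cell. With unlimited computation, the rate is $n^{-1/2}$ in every row. The lower bounds use Assumption 4, and $R$ is the limit on the outcome RR.

| Endpoints | Quasi-polynomial time | Polynomial time |
|---|---|---|
| $d=1$, $R=\infty$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=2$, $R=\infty$ | $n^{-1/2}$ | at most $\exp\{-\tfrac12(\log n)^{1/8}\}$ |
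| $d=3$, any $R>1$ | no power of $n$ | between $(\log n)^{-2-o(1)}$ and $(\log n)^{-1}$ |
| $d\ge4$, any $R>1$ | no power of $n$ | $(\log n)^{-1+o(1)}$ |

Section 2 gives the setup. Section 3 characterizes the sharp bounds and their statistical rate. Section 4 studies the number of endpoints, and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Notation and setup

Let $Z\in\{0,1\}$ be the treatment, $D(z)\in\{0,1\}$ and $Y(z)$ the potential intermediate and final outcomes, and $S=(D(1),D(0))$ the principal stratum. Let $X$ and $U$ be measured and unmeasured baseline covariates. We condition on a value of $X$ and suppress it until Section 4.3. For a stratum $s=(s_1,s_0)$ and a measurable contrast $h$ with values in $[0,1]$, the PGCE is
$$\mu=\mathbb E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s],$$
where the subscripts on $Y$ and $S$ index independent units.

The stratum appears in two observed cells. Cell 1 is $(Z=1,D=s_1)$ and cell 2 is $(Z=0,D=s_0)$. Let $F_j$ be the law of the observed outcome in cell $j$, and $w_j$ the share of stratum $s$ in that cell.

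**Assumption 1 (Treatment ignorability).** $Z\perp\{U,D(0),D(1),Y(0),Y(1)\}\mid X$.

**Assumption 2 (Latent PI).** $Y(z)\perp S\mid D(z),X,U$ for $z=0,1$.

**Assumption 3 (Known shares).** The shares $w_1,w_2\in(0,1)$ are known.

Assumption 2 is the within-cell form of latent PI, as in the revised version of Chen, Harhay and Li (2026). The shares in Assumption 3 are identified once the cross-world odds ratio $\theta$ is specified, and we disregard their estimation.

Let $M_s$ be the law of $U$ in stratum $s$, and $M_j$ its law in cell $j$. The selection RR is the supremum of the density ratio of $U$ between stratum $s$ and the other stratum in the cell. Limiting it by $\Gamma_j\in(1,\infty]$ is equivalent to
$$l_j\le \frac{dM_s}{dM_j}\le u_j,\qquad u_j=\frac1{w_j+(1-w_j)/\Gamma_j},\tag{1}$$
with $l_j=0$. If the reciprocal ratio is limited too, as in the revised version, then $l_j=1/\{w_j+(1-w_j)\Gamma_j\}$. Our results cover both conventions, and $\Gamma_j=\infty$ gives the worst-case bounds.

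For independent units from the two cells, let $K=\mathbb E\{h(Y_1,Y_2)\mid U_1,U_2\}$. The outcome RR is limited by $R\in(1,\infty]$ when
$$\operatorname{ess\,sup}K\le R\operatorname{ess\,inf}K,\tag{2}$$
and $R=\infty$ means no restriction. We regard $l_j$, $u_j$ and any finite $R$ as fixed rational numbers, on which constants may depend.

Our main contrast, for $y,y'\in\mathbb R^d$, is the averaged probabilistic index
$$h_d(y,y')=\frac12+\frac1{2d}\sum_{k=1}^d\operatorname{sgn}(y_k-y_k').$$
It underlies the rank-sum test of O'Brien (1984), and $h_1$ is the contrast in the Job Corps example of Chen, Harhay and Li (2026). We also consider the dominance contrast $h_\succ$ (Rosenbaum, 1991). Here $y\succ y'$ means that $y\ge y'$ in every endpoint and $y\ne y'$. The contrast equals $1$ if $y\succ y'$, $0$ if $y'\succ y$, and $1/2$ otherwise.

**Example 1.** Let $w_1=1/2$ and $\Gamma_1=R=\infty$. Let $F_1$ be uniform on $\{(2,0),(0,2)\}$ and $F_2$ be a point mass at $(1,1)$. The probabilistic index of each endpoint has sharp bounds $0$ and $1$. Yet $h_2$ is identically $1/2$, so its PGCE is point identified. Averaging endpoint-specific bounds can thus lose all of the information in the data.

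## 3 Sharp bounds and their estimation

### 3.1 The identified set

Put $\delta_j=u_j-l_j$ and $\pi_j=(1-l_j)/\delta_j\in(0,1)$. For functions $f,g$ from the outcome space to $[0,1]$, define
$$\mu(f,g)=\iint\{l_1+\delta_1f(y)\}\{l_2+\delta_2g(y')\}\,h(y,y')\,dF_1(y)\,dF_2(y').$$
Let $f_1=f/\pi_1$ and $f_0=(1-f)/(1-\pi_1)$, and define $g_1,g_0$ likewise with $\pi_2$. Set $K_{ab}=\iint f_a\,g_b\,h\,dF_1dF_2$ for $a,b\in\{0,1\}$.

**Proposition 1.** *Under Assumptions 1–3 and restrictions (1)–(2), the identified set for $\mu$ consists of the values $\mu(f,g)$ for which*
$$\int f\,dF_1=\pi_1,\qquad\int g\,dF_2=\pi_2,\qquad\max_{a,b}K_{ab}\le R\min_{a,b}K_{ab}.\tag{3}$$

Proposition 1 says that one binary confounder per cell is least favorable. It selects a fraction $\pi_j$ of the cell to receive the larger weight $u_j$. Let $\mu^+$ be the supremum of the identified set. We state our results for $\mu^+$, and the same arguments apply to the infimum.

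### 3.2 The statistical rate

Suppose we observe $n$ independent outcomes from each cell. The risk of an estimator is the supremum over $(F_1,F_2)$ of its expected absolute error for $\mu^+$. Let $\hat\mu^+$ be the value of $\mu^+$ at the two empirical distributions.

**Theorem 1.** *For every contrast, the risk of $\hat\mu^+$ is at most $Cn^{-1/2}$, where $C$ depends only on the sensitivity parameters. For $h_d$, no estimator has risk of smaller order.*

The constant does not involve the contrast or the number of endpoints. The proof uses the contraction argument for random submatrices of Rudelson and Vershynin (2007), with which Bender and Krauthgamer (2026) obtained the root-$n$ rate for Max-Cut. The additional step here handles the nonconvex restriction in (3). By Theorem 1, every slower rate below has a purely computational cause.

## 4 The number of endpoints

Running times refer to randomized algorithms and to outcomes recorded with $O(\log n)$ digits. Our own estimators only compare outcome values, so they apply to arbitrary real outcomes. Quasi-polynomial time means $\exp\{O(\log^An)\}$ for some constant $A$.

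### 4.1 One or two endpoints

For $d=1$ and $R=\infty$, it is optimal to select the highest treated outcomes and the lowest control outcomes, so sorting computes $\hat\mu^+$. With two endpoints, the best treated subset depends on the control subset, and conversely. The next result shows that a global optimum can still be found.

**Theorem 2.** *Let $d=2$, $R=\infty$, and $h=h_2$ or $h=h_\succ$, with ties allowed. Then $\hat\mu^+$ can be computed in time $\exp\{O(\log^8n)\}$. The result is exact if $n\pi_1$ and $n\pi_2$ are integers, and is within $O(1/n)$ otherwise.*

Theorems 1 and 2 give a root-$n$ estimator in quasi-polynomial time. Applying it to only $\exp\{(\log n)^{1/8}\}$ observations gives the polynomial-time rate in Table 1, which is faster than every power of $1/\log n$.

The proof has two ingredients. First, the optimal subsets have monotone boundaries, and these confine the interaction between the arms to a path of rectangular blocks. Second, at an optimum, nearly undecided points from the two arms cannot alternate many times, because an exchange would then improve the solution. This principle is reminiscent of the stability argument of Efros and Shklovskii (1975). The optimization problem is related to finding densest subgraphs in geometric graph classes (Corneil and Perl, 1984), for which Nonner (2016) gave an approximation scheme on interval graphs. Theorem 2 gives an exact solution.

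### 4.2 Three or more endpoints

The quantitative lower bounds use a randomized form of the satisfiability hypothesis (MIT Hardness Group, 2026).

**Assumption 4 (Satisfiability hypothesis).** There is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{m^{1-\varepsilon}})$.

**Theorem 3.** *Fix $d\ge3$, the contrast $h_d$, and any $\Gamma_1,\Gamma_2,R>1$.*

*(a) Computing $\mu^+$ to inverse-polynomial accuracy for finitely supported laws is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has risk $O(n^{-c})$ for any $c>0$.*

*(b) Under Assumption 4, let $A\ge1$ and $\varepsilon>0$. An estimator running in time $\exp\{O(\log^An)\}$ cannot have risk $O\{(\log n)^{-2A-\varepsilon}\}$ if $d=3$, or risk $O\{(\log n)^{-A-\varepsilon}\}$ if $d\ge4$.*

Theorem 3 holds for relative risks arbitrarily close to one. The four-endpoint construction realizes the Max-Cut reduction of Alon and Naor (2006) with rank comparisons. The three-endpoint construction uses heavy gadgets joined by light links, in the spirit of Adhikary et al. (2023). As in Blanc et al. (2025), the gap between statistics and computation rests on worst-case hardness alone.

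**Theorem 4.** *For $h_d$ with $d$ fixed, and any $R>1$, some polynomial-time estimator has risk $O(1/\log n)$.*

Generic additive approximation gives only about $(\log n)^{-1/2}$ in polynomial time. Theorem 4 improves on this, and Theorem 3(b) shows that its exponent is optimal for $d\ge4$. Combining the results answers our question.

**Corollary 1.** *Under Assumption 4, with $h=h_d$ and $R=\infty$, the sharp bound is root-$n$ estimable in quasi-polynomial time if and only if $d\le2$.*

### 4.3 Covariate-adjusted bounds

The marginal PGCE averages over the covariates of both units. Chen, Harhay and Li (2026) bound it by integrating conditional bounds over pairs $(x_1,x_2)$. However, the confounder at level $x_1$ must be the same for every opposing level $x_2$.

**Proposition 2.** *Let $d=2$, $R=\infty$, and $h=h_2$ or $h=h_\succ$. Let $X$ take finitely many values, with known law in stratum $s$ and the same sensitivity parameters at each level. Computing the sharp upper bound on the marginal PGCE from the conditional laws is NP-hard. The integral of the sharp conditional bounds can be strictly larger than this bound.*

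With one endpoint, the same trimmed subset is optimal against every opponent, so integration is sharp. With two, the conditional problems are tractable by Theorem 2, but their solutions need not be compatible.

## 5 Discussions

Sharp bounds on the PGCE are statistically as easy to estimate as a mean, whatever the contrast. For the averaged probabilistic index, their computational cost changes abruptly between two and three endpoints, or between one and two after covariate adjustment. Beyond these thresholds, a method with general guarantees must accept conservative bounds, slow convergence, or further assumptions on the outcome distributions. The lower bounds concern the worst case and do not imply that a particular data set is hard.

Several questions remain. Theorem 2 establishes a complexity threshold, and its algorithm is not practical. We do not know whether two endpoints admit a polynomial-time algorithm, or whether the theorem extends to finite $R$, where the optimal subsets need not be monotone. For three endpoints, the optimal exponent of $1/\log n$ lies between one and two and is undetermined. Prioritized comparisons with clinical margins are not covered by Section 4.

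## Supplementary Materials

Throughout, $\pi_*=\min(\pi_1,1-\pi_1,\pi_2,1-\pi_2)$.

### S1 Proof of Proposition 1

Take a law in the model and write $dM_s/dM_j=l_j+\delta_j\beta_j$, where $0\le\beta_j\le1$. Integration gives $\int\beta_j\,dM_j=\pi_j$. Let $f(y)=\mathbb E\{\beta_1(U)\mid Y=y,\text{cell }1\}$, and define $g$ likewise.

By Assumptions 1 and 2, the law of the outcome given $U$ is the same in stratum $s$ as in the cell. Hence $Y(1)$ and $Y(0)$ have densities $l_1+\delta_1f$ and $l_2+\delta_2g$ in that stratum, relative to $F_1$ and $F_2$. Thus $\mu=\mu(f,g)$. Also,
$$K_{11}=\mathbb E\{\beta_1(U_1)\beta_2(U_2)K\}/(\pi_1\pi_2).$$
Replacing $\beta_j,\pi_j$ by their complements gives the other $K_{ab}$. Each is a weighted average of $K$, so (2) implies (3).

Conversely, let $f,g$ satisfy (3), and take $U=(U',U'')$ with binary components. Among units with $D(1)=s_1$, draw $Y(1)$ from $F_1$ and set $U'=1$ with probability $f\{Y(1)\}$. Assign the unit to stratum $s$ with probability $w_1u_1\le1$ if $U'=1$, and with probability $w_1l_1$ otherwise. The resulting share is $w_1$. Construct $(Y(0),U'')$ in the same way among units with $D(0)=s_0$.

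Within stratum $s$, make the two constructed pairs independent. In the other stratum of cell 1, draw $U''$ independently from its stratum-$s$ law, and treat $U'$ symmetrically in cell 2. Give $U$ any law in the fourth stratum. Draw each remaining potential outcome independently from its observed cell law, and draw $Z$ independently of everything.

This law reproduces the data and satisfies Assumptions 1–3. The ratio in (1) takes the values $l_j$ and $u_j$, the variable $K$ takes the values $K_{ab}$, and $\mu=\mu(f,g)$. ∎

### S2 Proof of Theorem 1

Define the vector
$$T(f,g)=\Big(\int f,\ \int g,\ \iint h,\ \iint fh,\ \iint hg,\ \iint fhg\Big),$$
with integrals against $F_1$ and $F_2$. Both $\mu(f,g)$ and the $K_{ab}$ are fixed linear functions of $T$. The violation of (3) is
$$v(T)=\Big|\int f-\pi_1\Big|+\Big|\int g-\pi_2\Big|+(\max K_{ab}-R\min K_{ab})_+,$$
where the last term is omitted if $R=\infty$.

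**Lemma S1.** *There is a constant $C_0$, depending only on the sensitivity parameters, such that $\mu^+=\sup_{f,g}\Psi\{T(f,g)\}$. Here $\Psi=\mu-C_0v$, and the supremum is over all $f,g$ with values in $[0,1]$.*

*Proof.* It suffices to turn any pair $(f,g)$ into one satisfying (3) while changing $\mu$ by $O(v)$. Shrinking $f$ or $1-f$ by a constant factor corrects its mean and moves $f$ by $|\int f-\pi_1|$ in $L^1$. The same holds for $g$. These corrections change $T$ by $O(v)$, so we may assume that the means are correct.

Let $\overline K$ and $\underline K$ be the largest and smallest $K_{ab}$, and put $\omega=\overline K-\underline K$. Suppose that $v=\overline K-R\underline K>0$. Replace $(f,g)$ by $(1-t)(f,g)+t(\pi_1,\pi_2)$. This gives
$$K^t_{ab}=(1-t)^2K_{ab}+t(1-t)(K_{a\cdot}+K_{\cdot b})+t^2K_{\cdot\cdot},$$
where dots denote averages with weights $(\pi_j,1-\pi_j)$. For any $a,b,a',b'$,
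$$\overline K-K^t_{ab}\ge t(1-t)\pi_*(\overline K-K_{ab'}),\qquad K^t_{a'b'}-\underline K\ge t(1-t)\pi_*(K_{ab'}-\underline K).$$
Since $R\ge1$, it follows that $K^t_{ab}-RK^t_{a'b'}\le v-t(1-t)\pi_*\omega$.

Take $t=2v/(\pi_*\omega)$ if this is at most $1/2$, and take $t=1$ otherwise. The new pair satisfies (3). As $\mu$ is a fixed weighted average of the $K_{ab}$, it changes by at most $\min(2t,1)\omega\le4v/\pi_*$. ∎

Since $\Psi$ is Lipschitz, it remains to bound the Hausdorff distance, in the maximum norm, between the population and empirical ranges of $T$. First replace $F_1$ by $\hat F_1$. Put $h_q(y)=\int h(y,y')q(y')\,dF_2(y')$ and
$$\Delta=\sup_{|\lambda|+\|q\|_\infty\le1}\Big|\int(\lambda+h_q)_+\,d(\hat F_1-F_1)\Big|.$$
Fix $g$, and let $\mathbf 1$ denote the constant function one. The three coordinates of $T$ that involve $f$ range over the compact convex set $\{\int f\,(1,h_{\mathbf 1},h_g)\,dF_1\}$. Its support function at $(\lambda_0,\lambda_1,\lambda_2)$ is $\int(\lambda_0+h_{\lambda_1+\lambda_2g})_+\,dF_1$. The set therefore moves by at most $\Delta$. The other coordinates also move by at most $\Delta$, because $h_{\mathbf 1},h_g\ge0$.

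With independent random signs $\epsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\Delta\le4\,\mathbb E\Big|\frac1n\sum_i\epsilon_i\Big|+4\int\mathbb E\Big|\frac1n\sum_i\epsilon_ih(Y_i,y')\Big|\,dF_2(y')\le\frac8{\sqrt n}.$$
Now condition on $\hat F_1$ and replace $F_2$ in the same way. The expected Hausdorff distance is at most $16/\sqrt n$, which proves the upper bound.

For the lower bound, let $F_2$ be a point mass at the origin. Let $F_1$ put mass $\sin^2\vartheta$ at $(1,\dots,1)$ and the rest at $(-1,\dots,-1)$. As $\vartheta$ goes from $0$ to $\pi/2$, the bound $\mu^+$ goes from $0$ to $1$. On a grid of $k=\lceil\sqrt n\rceil+1$ equal steps, some two neighbors have values at least $1/k$ apart. The Hellinger affinity of their samples is $\cos^n\{\pi/(2k)\}$, which is bounded away from zero. Le Cam's two-point inequality completes the proof. ∎

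### S3 Proof of Theorem 2

**Step 1: A discrete problem.** Replace each endpoint by its rank among the distinct pooled values. Let $A$ and $B$ be the treated and control samples, keeping repeated points as separate elements. Write $h\{p,p'\}$ for the contrast between points of opposite arms.

Rounding $n\pi_1,n\pi_2$ to integers $k_A,k_B$ changes the optimum by $O(1/n)$. A bilinear function on a product of polytopes is maximized at vertices. After rescaling, we must therefore maximize
$$J(z)=\sum_{a\in A,\,b\in B}h\{a,b\}z_az_b+\sum_pc_pz_p\tag{S1}$$
over binary $z$ selecting $k_A$ treated points and $k_B$ controls. The $c_p$ are known rational numbers.

Order the points so that a treated point precedes the treated points it dominates, and a control precedes the controls that dominate it. Add $\epsilon2^{-i}$ to the coefficient of the $i$th point, where $\epsilon$ is smaller than any nonzero difference between values of $J$. The maximizer $z^*$ is now unique. Since $h$ increases in its first argument and decreases in its second, swapping two points shows that $z^*$ is *monotone*. That is, a treated point dominating a selected treated point is selected, and a control dominated by a selected control is selected.

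We solve every problem (S1) whose maximizer is unique and monotone, whatever its coefficients $c_p$. Define the *score* of a point by
$$\phi_z(p)=c_p+\sum_{p'}h\{p,p'\}z_{p'},$$
where the sum is over the opposite arm, and write $\phi^*=\phi_{z^*}$. In each arm, a threshold separates the scores $\phi^*$ of the selected and unselected points. The *margin* of $p$ is the distance of $\phi^*(p)$ from this threshold. If $z=z^*+\xi$ is feasible, then
$$J(z)-J(z^*)=-\sum_{p:\,\xi_p\ne0}\operatorname{margin}(p)+\sum_{a,b}h\{a,b\}\xi_a\xi_b\le0.\tag{S2}$$

**Step 2: A path of blocks.** A point with half-integer coordinates is a *treated pivot* if every treated point to its northeast is selected and every treated point to its southwest is unselected. A *control pivot* is defined for the controls, with the two statuses exchanged.

On a vertical line at $x$, the treated pivots are the points with height strictly between
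$$\max\{a_2:a_1>x,\ z_a^*=0\}\quad\text{and}\quad\min\{a_2:a_1<x,\ z_a^*=1\}.$$
An empty maximum is $0$ and an empty minimum is $2n+1$. Monotonicity makes the first quantity smaller than the second, and both are nonincreasing in $x$. Thus, given a pivot, every vertical line to its right contains a pivot that is no higher. Every vertical line to its left contains one that is no lower. The analogous statements hold for horizontal lines and for controls.

Choose the endpoint with more distinct values, say the first, and let $x_0$ split these values as evenly as possible. Take a treated pivot $(x_0,y_0)$ and a control pivot $(x_0,y_{-1})$. The rest of the argument is symmetric in the arms, so assume $y_{-1}\ge y_0$.

Put $r=\lfloor2\log_2n\rfloor+1$. By moving alternately along horizontal and vertical lines, extend these pivots in both directions for $|i|\le r+3$. We obtain nondecreasing $x_i$ and nonincreasing $y_i$ such that $(x_i,y_i)$ is a treated pivot and $(x_{i+1},y_i)$ is a control pivot.

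Call a point *settled* if one of these pivots determines its status. Define the possibly empty blocks
$$A_i=A\cap\{(x_i,x_{i+1})\times(y_{i+1},y_i)\},\qquad B_i=B\cap\{(x_i,x_{i+1})\times(y_i,y_{i-1})\},$$
and arrange them in the path $\dots,A_{-1},B_0,A_0,B_1,\dots$. The blocks $B_i,A_i$ share their horizontal range, and $A_i,B_{i+1}$ share their vertical range. We call the shared coordinate the *axis* of the edge. The path has two properties.

- **(P1)** An unsettled point of the opposite arm that lies in neither neighbor of a block has constant contrast with that block. Indeed, a control in the horizontal range of $A_i$ is settled or belongs to $B_i$. A control in its vertical range is settled or belongs to $B_{i+1}$. The same reasoning applies to the blocks $B_i$.
- **(P2)** Across an edge, the contrast depends only on the order of the two points on the axis. Its values for the two strict orders differ by $1/2$, and its value at a tie lies between them. This holds for both $h_2$ and $h_\succ$, since the order in the other coordinate is fixed and strict.

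**Step 3: Recovering one block.** We show that $O(\log^7n)$ bits of advice about $z^*$ suffice to compute $z^*$ on $B_0$. The advice begins with the pivots.

Start from $z=z^*$ on the settled points and $z=0$ elsewhere. Let $\mathcal E=\{p:z_p\ne z_p^*\}$ be the current error set. For an edge $VV'$ and an interval $I$ of integers on its axis, put
$$\operatorname{cost}(I)=|\mathcal E\cap V\cap I|\cdot|\mathcal E\cap V'\cap I|,$$
except that the cost is zero when $I$ is a single value. Let $L=6\lceil\log_2n\rceil+1$. An edge has *level* $\tau$ if its axis can be partitioned into at most $L$ intervals, each of cost at most $\tau$. Initially every edge has level $n^2$.

Suppose a run of consecutive edges has level $\tau>0$. We describe an update after which all but the two outermost edges have level $\tau/2$.

*The update.* Refine the partition of each edge $VV'$ as follows. Within each interval, isolate as single values the $64L$-quantiles of the points of $\mathcal E\cap V$. Every other piece then contains at most a fraction $1/(64L)$ of those points. This yields $O(L^2)$ *fine intervals*, with total cost at most $C=\tau/64$. The advice supplies these intervals.

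Consider a block whose two edges are in the run. Divide it into *classes*, whose points share a fine interval on each axis and share the value of $z$. The advice supplies the number of points that $z^*$ selects in each class. Let $z'$ select that many points of the class with the highest scores $\phi_z$. Outside the updated blocks, put $z'=z$. Let $\mathcal E'$ be the new error set.

*The new errors have small margins.* Let $Q$ be a class. Since $z$ is constant on $Q$, both $z^*$ and $z'$ differ from it at exactly $|\mathcal E\cap Q|$ points. Hence $\mathcal E'\cap Q$ splits into at most $|\mathcal E\cap Q|$ pairs $(p,\tilde p)$, with $p$ selected only by $z'$ and $\tilde p$ selected only by $z^*$.

For such a pair, $\phi_z(p)\ge\phi_z(\tilde p)$. By (P1) and (P2), an old error affects the two scores differently only if it lies in a neighboring block and in the fine interval containing $Q$, and that interval is not a single value. The difference is then at most $1/2$. If $e_1,e_2$ count these errors in the two neighbors, then
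$$\operatorname{margin}(p)+\operatorname{margin}(\tilde p)=\phi^*(\tilde p)-\phi^*(p)\le(e_1+e_2)/2.\tag{S3}$$
Summing over the classes of an updated block $V$ gives half the total cost of its two edges as an upper bound. Therefore
$$\sum_{p\in\mathcal E'\cap V}\operatorname{margin}(p)\le C.\tag{S4}$$

*The new errors cannot alternate often.* Fix an edge $VV'$ whose blocks were both updated. For a union $G$ of consecutive fine intervals, let
$$\alpha(G)=|\mathcal E'\cap V\cap G|/2,\qquad\alpha'(G)=|\mathcal E'\cap V'\cap G|/2.$$
By the pairing, $z^*$ selects exactly half of the points in each of these two sets.

Scan the fine intervals in order, and close a group $G$ as soon as $\alpha(G)\alpha'(G)>8C$. Suppose four closed groups $G_1<G_2<G_3<G_4$ all have $2^k\le\alpha(G_i)<2^{k+1}$. Then $\nu=\min_i\alpha'(G_i)>4C/2^k$.

Starting from $z^*$, move $2^k$ selections in $V$ from $G_1$ to $G_3$. Also move $\nu$ selections in $V'$ between $G_2$ and $G_4$. Both moves can use only points of $\mathcal E'$, and the second can be made in either direction. By (P2), one direction makes the bilinear term of (S2) equal to $2^k\nu/2>2C$. By (S4), the margins total at most $2C$. This contradicts (S2).

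There are therefore at most three closed groups for each $k$, and at most $3\lceil\log_2n\rceil$ in all. Separate the last fine interval from each closed group. Together with the final unclosed group, this gives at most $L$ intervals. Each is either a fine interval, whose new cost is at most $4C$, or has $\alpha\alpha'\le8C$ and so has new cost at most $32C$. As $32C=\tau/2$, the edge now has level $\tau/2$.

*Termination.* Start with $r+1$ edges on each side of $B_0$. After $r$ updates, its two edges have level $n^2/2^r<1$, so all their costs vanish. Update once more. By (S3), any remaining pair of errors in $B_0$ would have equal scores $\phi^*$. Swapping the pair would give a second maximizer. Hence $z'=z^*$ on $B_0$.

There are $O(\log n)$ updates of $O(\log n)$ blocks. Each block has $O(\log^4n)$ classes, and each count takes $O(\log n)$ bits. Thus the advice has length $O(\log^7n)$.

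**Step 4: Recursion.** Every point northeast or southwest of $(x_0,y_0)$ is settled or belongs to $B_0$, so its status is now known. Absorb these points into the linear coefficients. The remaining points lie in the northwest and southeast quadrants, and the contrast between these quadrants is constantly $1/2$.

Given the number selected from each arm in each quadrant, the problem splits into two instances of (S1). Their unique maximizers are the restrictions of $z^*$, and are monotone. Try all advice strings and all these counts, solve the two instances recursively, and keep the best feasible vector. Wrong advice is harmless, and the correct advice yields $z^*$.

Each recursive call halves, up to rounding, the number of distinct values of one endpoint. After $O(\log n)$ levels all points coincide, and sorting the $c_p$ solves the problem. Each level multiplies the work by $\exp\{O(\log^7n)\}$, so the total time is $\exp\{O(\log^8n)\}$. ∎

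### S4 Proof of Theorem 3

Take a graph with vertices $1,\dots,N$, with $m\ge1$ edges and maximum cut size $\mathrm{MC}$. We construct laws whose sharp bound determines $\mathrm{MC}$.

Each $F_j$ has a large atom $o_j$, called its *reservoir*, and mass at most $\eta$ elsewhere. Here $\eta<\pi_*$ is a small rational constant. Any values of $f$ away from $o_1$ extend uniquely to a function with mean $\pi_1$, and then $0<f(o_1)<1$. The same holds for $g$. Every $K_{ab}$ is within $2\eta/\pi_*$ of $h_d(o_1,o_2)$, which will be at least $1/3$. For small $\eta$, the last restriction in (3) therefore holds automatically.

**Four or more endpoints.** Endpoints beyond the fourth are set to zero. Let $F_2$ put mass $\eta/N$ at $b_i=(i,-i,i,-i)$ for each vertex $i$. For each of the $2m$ ordered pairs $(t,k)$ of adjacent vertices, let $F_1$ put mass $\eta/(2m)$ at
$$a_{tk}=(t+\tfrac12,\ -t+\tfrac12,\ k-\tfrac12,\ -k-\tfrac12).$$
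Both reservoirs are at $(N+1)(1,-1,1,-1)$. Every contrast involving a reservoir equals $1/2$, and
$$h_d(a_{tk},b_i)=\tfrac12+\{\mathbb 1(i=t)-\mathbb 1(i=k)\}/d.$$
Consequently,
$$\mu(f,g)=\frac12+\frac{\eta^2\delta_1\delta_2}{2dmN}\sum_{\text{edges }\{t,k\}}\{f(a_{tk})-f(a_{kt})\}\{g(b_t)-g(b_k)\}.$$
Maximizing the sum over $f$ gives $\sum|g(b_t)-g(b_k)|$. This is convex in $g$, so its maximum is $\mathrm{MC}$. Hence
$$\mu^+=\frac12+\frac{\eta^2\delta_1\delta_2}{2dmN}\,\mathrm{MC}.\tag{S5}$$

**Three endpoints: the first two coordinates.** Let $\varsigma(a,b)=\operatorname{sgn}(a_1-b_1)+\operatorname{sgn}(a_2-b_2)$ and $W=4m$. Define the following *active* points, with weights $q_b$ for controls and $p_a$ for treated points.

- For each vertex $i$, take three controls at $(8i,-8i)$ plus $(1,5)$, $(3,1)$ and $(5,3)$. Their weights are $1$, $1$ and $2$.
- For each vertex $i$, take two treated *anchors* at $(8i,-8i)$ plus $(4,2)$ and $(4,6)$, each of weight $W$.
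- For each edge $\{t,k\}$, oriented arbitrarily, take a treated *link* at $(8t+2,-8k+4)$, of weight $1$.

We claim that
$$\max_{\xi,\zeta\in[-1,1]}\ \sum_{a,b}p_aq_b\,\varsigma(a,b)\,\xi_a\zeta_b=10WN+4\,\mathrm{MC}.\tag{S6}$$
Maximizing over $\xi$ gives $\sum_ap_a|\sum_bq_b\varsigma(a,b)\zeta_b|$. By convexity we may take every $\zeta_b=\pm1$.

An anchor has $\varsigma=0$ with the controls of other vertices. If the controls of vertex $i$ have values $(\zeta_1,\zeta_2,\zeta_3)$, its anchors contribute
$$2W(|\zeta_2-2\zeta_3|+|\zeta_1+\zeta_2|).$$
This equals $10W$ when the values have the form $(\sigma_i,\sigma_i,-\sigma_i)$, and is at most $6W$ otherwise. Changing them to this form alters each link term by at most $16$, for a total of at most $16m=4W$. So we may assume that every vertex has this form.

The weighted values at each vertex then sum to zero. The first coordinate of the link $(t,k)$ therefore contributes $2\sigma_t$, and the second contributes $-2\sigma_k$. The link term is $2|\sigma_t-\sigma_k|$, which proves (S6).

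**Three endpoints: the third coordinate.** We use this coordinate to cancel the linear terms of $\mu(f,g)$. Let $\bar p=\sum_ap_a$ and $\bar q=\sum_bq_b$. Put
$$\epsilon_1=\frac{\eta}{3\bar p},\qquad\epsilon_2=\frac{\eta}{3\bar q},\qquad\rho_j=\frac{l_j+u_j}2,\qquad n_a=\sum_bq_b\varsigma(a,b),\qquad n_b=\sum_ap_a\varsigma(a,b).$$
Let $\Omega$ be an integer of polynomial size exceeding $2\bar p+2\bar q+8N+8$. The laws have the following atoms.

- Active points $a$ and $b$ have third coordinates $-\Omega-n_a$ and $\Omega+n_b$, and masses $\epsilon_1p_a$ and $\epsilon_2q_b$.
- Control *rulers* lie at $(-2\Omega,-2\Omega,-\Omega+i-\tfrac12)$ for $-2\bar q<i\le2\bar q$. Each has mass $\epsilon_2\rho_2/(2u_2)$.
- Treated *rulers* lie at $(2\Omega,2\Omega,\Omega+i-\tfrac12)$ for $-2\bar p<i\le2\bar p$. Each has mass $\epsilon_1\rho_1/(2u_1)$.
- The reservoirs are $o_1=(\Omega,-\Omega,-\Omega)$ and $o_2=(\Omega,-\Omega,\Omega)$.

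The mass outside each reservoir is at most $\eta$. A ruler has contrast at least $2/3$ with the opposite reservoir, whereas $h_3(o_1,o_2)=1/3$. For small $\eta$, moving weight from a reservoir to a ruler in the same cell always increases $\mu$. Thus $f=1$ and $g=1$ on the rulers at the optimum.

On active points, write $f=(1+\xi)/2$ and $g=(1+\zeta)/2$. Raising $\xi_a$ moves weight from $o_1$ to $a$. At $\zeta=0$, the effect of this move on the sum of the three signs has three parts. The active controls contribute $\epsilon_2\rho_2n_a$, and the control reservoir contributes zero. The rulers contribute $-\epsilon_2\rho_2n_a$, because $a$ is shifted past $|n_a|$ of them. The linear term in $\xi_a$ therefore vanishes, and so does the linear term in $\zeta_b$.

Among active points and reservoirs, the third sign is always $-1$. Moreover, $\varsigma=0$ whenever one of the two points is a reservoir. Hence
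$$\mu(f,g)=c+\frac{\delta_1\delta_2\epsilon_1\epsilon_2}{24}\sum_{a,b}p_aq_b\,\varsigma(a,b)\,\xi_a\zeta_b,$$
where $c$ is computable in polynomial time. Since $\bar p\bar q$ has order $mN^2$, identity (S6) gives
$$\mu^+=c'+c''\,\mathrm{MC},\qquad c''\asymp1/(mN^2),\tag{S7}$$
with $c'$ and $c''$ computable in polynomial time.

**From estimation to Max-Cut.** Max-Cut is NP-hard (Garey, Johnson and Stockmeyer, 1976), so (S5) and (S7) prove the first claim in (a). The constructed laws can be sampled efficiently. Given an estimator with risk $O(n^{-c})$, take $n$ to be a large power of $N$. By Markov's inequality, the estimator recovers $\mathrm{MC}$ with high probability. This proves (a).

For (b), we use two published results. Dinur (2007) reduces 3-SAT in polynomial time to its constant-gap version, with a polylogarithmic increase in size. Papadimitriou and Yannakakis (1991) reduce the gap version to bounded-degree Max-Cut, with a constant gap and a linear increase in size. Under Assumption 4, there are therefore a degree bound and a constant $\varepsilon_0>0$ for which $\mathrm{MC}$ cannot be estimated within $\varepsilon_0N$ in randomized time $O(2^{N^{1-\gamma}})$, for any $\gamma>0$.

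Put $a=2$ if $d=3$, and $a=1$ if $d\ge4$. On bounded-degree graphs, (S5) and (S7) show that an error $o(N^{-a})$ in $\mu^+$ gives an error $o(N)$ in $\mathrm{MC}$. Suppose an estimator has the stated running time and risk $O\{(\log n)^{-aA-\varepsilon}\}$. Run it with $\log n\asymp N^{(1-2\gamma)/A}$. For small $\gamma$, its risk is $o(N^{-a})$, and the total time is $O(2^{N^{1-\gamma}})$. This is a contradiction. ∎

### S5 Proof of Theorem 4

By Theorem 1 and Lemma S1, it suffices to list polynomially many pairs $(f,g)$ whose empirical vectors $T$ approximate every other such vector within $O(1/\log n)$. We then return the largest value of $\Psi$ on the list.

Let $Y_i$ and $Y_i'$ be the two samples, and put $\nu=\lceil\log n\rceil$. For $f\in[0,1]^n$ and each endpoint $k$, the function
$$H_k^f(t)=\frac1n\sum_if_i\,h_1(Y_{ik},t)$$
is nonincreasing, with values in $[0,1]$. Evaluate it at the control order statistics of ranks $\lceil in/\nu\rceil$ for $i=1,\dots,\nu$. Round these values, and the mean of $f$, down to multiples of $1/\nu$. By monotonicity there are at most $(\nu+1)4^{d\nu}$ patterns, which is polynomial in $n$.

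For each pattern, use linear programming to find one $f$ whose values lie in the corresponding closed intervals of length $1/\nu$, if one exists. Suppose $f$ and $\tilde f$ fit the same pattern. Between consecutive knots, $H_k^f$ and $H_k^{\tilde f}$ differ by at most $1/\nu$ plus the drop in the pattern. These bounds sum to at most $2$, and each stretch contains at most $2n/\nu$ controls. Hence
$$\frac1n\sum_i|H_k^f(Y'_{ik})-H_k^{\tilde f}(Y'_{ik})|\le4/\nu.$$
Replacing $f$ by $\tilde f$ therefore changes every coordinate of $T$ by at most $4/\nu$, whatever $g$ is. Construct representatives for $g$ symmetrically and list all pairs. ∎

### S6 Proof of Proposition 2

The construction in Section S1 applies separately at each covariate level. The marginal bound is thus the supremum over level-specific functions $f$ and $g$ with the required means.

Take a graph without isolated vertices, and let $X$ be uniform on $2m$ levels within stratum $s$. Assign to each level one ordered adjacent pair $(t,k)$, and assign the $N$ vertices to distinct levels. Put $\pi_j^*=\min(\pi_j,1-\pi_j)$. The treated law for $(t,k)$ has two atoms of mass $\pi_1^*$, and the control law for vertex $i$ has two atoms of mass $\pi_2^*$, at
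$$a_{tk}^{\sigma}=(8t+1+\sigma,\ 8k-1-\sigma),\qquad b_i^{\tau}=(8i+\tau,\ 8i-\tau),\qquad\sigma,\tau=\pm1.$$
Place the remaining mass of each law strictly above or strictly below all these points. Choose the side so that selecting this mass is least attractive if $\pi_j<1/2$, and most attractive if $\pi_j>1/2$. At levels without a vertex, the control law is a point mass above all other points.

At an optimum, the values of $f$ on each pair of atoms sum to one, and so do those of $g$. Write them as $(1\pm\xi_{tk})/2$ and $(1\pm\zeta_i)/2$. There are no ties between these treated and control atoms, so $h_2=h_\succ$ on them. Checking the four sign combinations gives
$$h(a_{tk}^\sigma,b_i^\tau)=c_{tki}+\tfrac18\{\mathbb 1(i=t)-\mathbb 1(i=k)\}(\sigma-\tau+\sigma\tau),$$
where $c_{tki}$ does not depend on $\sigma$ or $\tau$.

The term in $\sigma$ cancels on summing over $i$. The term in $\tau$ cancels on summing over $(t,k)$, since both orientations occur. With $\kappa=\pi_1^*\pi_2^*\delta_1\delta_2/8$, the marginal PGCE is
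$$c+\frac\kappa{4m^2}\sum_{(t,k)}\xi_{tk}(\zeta_t-\zeta_k),$$
for an explicit constant $c$. Its maximum is $c+\kappa\,\mathrm{MC}/m^2$, which proves NP-hardness.

Now maximize separately for each pair of levels. There are $4m$ pairs that match $(t,k)$ with vertex $t$ or vertex $k$. Each has an objective of the form $\pm\kappa\xi\zeta$ plus an affine function, so its maximum exceeds its value at the origin by at least $\kappa$. The integrated bound is therefore at least $c+\kappa m/m^2$. This exceeds the sharp bound whenever $\mathrm{MC}<m$, as for a triangle. ∎
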